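\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RH}{\mathbf{R}\mathcal{H}_\infty}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ki}{\mathcal{K}_{\rm imp}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{A Short Proof of the Tracking Performance Limitation of MIMO
Networked Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula of Chen, Gui, Wu, Liu and
Yan for the least tracking error of a multi-input multi-output (MIMO)
networked control system, with a misprint in its statement corrected.
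The feedback path contains an encoder-decoder pair, a bandwidth filter,
and quantization or communication noise in every channel. The loop is
stabilizable, the plant is right invertible, and its unstable poles are
simple and are not zeros of the plant or the filter. The optimal
residues are read directly from the loop equation. One application of
Parseval's identity then accounts for both the zeros and the poles, and
one scalar multiplier shows that the resulting bound is the infimum.
Neither the Youla parameterization nor the double Bezout identity is
needed. For proper two-degree-of-freedom controllers, the formula holds
exactly when the range of the plant's feedthrough matrix contains the
excited reference directions, and the error is infinite otherwise. If
improper feedforward is allowed, as it implicitly is in the original
derivation, this condition is unnecessary. Two examples are computed in
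closed form.
\end{abstract}

\section{INTRODUCTION}\label{se1}
\IEEEPARstart{N}{etworked} control systems (NCSs) close their feedback
loops through communication links. On its way to the controller, a
measurement is scaled, quantized, filtered and corrupted by noise. Each
of these operations can reduce the accuracy of the loop, and a designer
needs to know how much of the loss is unavoidable.

For ideal links, questions of this kind belong to the classical theory
of performance limitations \cite{Seron}. Qiu and Davison \cite{Qiu}
expressed the least servomechanism error through the non-minimum phase
(NMP) zeros of the plant. Chen, Qiu and Toker \cite{CQT} extracted these
zeros one at a time as all-pass factors and showed how their directions
enter the tracking error.

The theory was later carried over to noisy links. Braslavsky et al.\
\cite{BMF} found the signal-to-noise ratio needed for stabilization.
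Rojas et al.\ \cite{Rojas} treated colored noise and limited bandwidth,
and wrote the answer as a quadratic form in residues at the unstable
poles. Ding et al.\ \cite{Ding} and Li et al.\ \cite{Li} studied MIMO
tracking over white noise channels, and Guan et al.\ \cite{Guan} studied
it over bandlimited channels with colored noise. Chen, Gui, Wu, Liu and
Yan \cite{Source} considered communication noise, quantization,
bandwidth and coding together. Their main result,
\cite[Theorem~2]{Source}, gives the least tracking error of a
two-degree-of-freedom (2DOF) controller in closed form.

The only proof of that theorem known to us is the one in \cite{Source},
which follows the method of \cite{Guan}. It introduces a double Bezout
identity and the Youla parameterization of all stabilizing controllers.
It then expands the resulting model-matching problem by a lemma on
products of all-pass factors, and finally eliminates the Bezout
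coefficient, which does not appear in the answer. This suggests that the
coefficient need never be introduced.

In this paper the theorem is proved from the closed-loop maps
themselves. The standing assumptions are A1--A3 of Section~\ref{se3}: a
right invertible plant, a stabilizable loop, simple unstable poles that
are not zeros of the plant or the filter, and some noise in every
channel. The contributions are as follows.

(i) The residues that determine the answer are read from the equation
relating sensitivity to complementary sensitivity. This one line
replaces the parameterization, the expansion lemma and the elimination.

(ii) A single elementary lemma gives both the zero term and the pole
term. The outcome is an identity, valid for every stabilizing
controller: the cost is the claimed optimum plus two squared norms. One
scalar multiplier makes both norms small, even when there are poles or
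zeros on the imaginary axis.

(iii) The statement is made exact. We prove the formula reached at the
end of the derivation in \cite{Source}; the printed theorem differs from
it by a misprint and is false if read literally. We also show that
proper controllers have finite cost only under a range condition on the
plant at infinity. Under that condition, or with improper feedforward,
the formula holds.

The individual tools are classical. Closed-loop maps serve as design
parameters in Zames \cite{Zames} and Furieri et al.\ \cite{Furieri}. The
constraints that internal stability imposes at unstable poles and zeros
are described in \cite{Youla,Seron}. Removing one all-pass factor at a
time comes from \cite{CQT}, and rolling off an improper optimum is
standard \cite{Vidyasagar,DFT}. The formula is due to \cite{Source}.
What this paper adds is the shorter route to it and the exact condition
for its validity.

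Section~\ref{se2} fixes notation, and Section~\ref{se3} describes the
loop. Section~\ref{se4} states the single-input single-output (SISO)
result and then proves the MIMO theorem. Section~\ref{se5} contains the
examples, and Section~\ref{se6} concludes.

\section{PRELIMINARIES}\label{se2}
Write $\Cp=\{s:\re s>0\}$. A superscript $H$ denotes conjugate
transposition, and $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and
Frobenius norms. For nonzero vectors,
$\cos\angle(\alpha,\beta)=|\alpha^H\beta|/(\|\alpha\|\|\beta\|)$. The
set $\RH$ consists of the proper rational matrices with no pole in
$\re s\ge0$; complex coefficients are allowed unless a matrix is called
real. For any rational matrix $E$, let
\[
\|E\|_2^2=\frac1{2\pi}\int_{-\infty}^{\infty}
\|E(\mathrm{j}\omega)\|_F^2\,d\omega\in[0,\infty].
\]

For $a\in\Cp$ and a unit vector $v$, the elementary all-pass factor and
its inverse are
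\begin{equation}\label{eq:factor}
\Theta_{a,v}=I-\frac{2\re a}{s+\bar a}vv^H,\quad
\Theta_{a,v}^{-1}=I+\frac{2\re a}{s-a}vv^H .
\end{equation}
They are unitary on the imaginary axis, so multiplying by them on either
side preserves $\|\cdot\|_2$.

We use the following textbook facts \cite{Vidyasagar,Seron}. A proper
real rational matrix has real coprime factorizations
$NM^{-1}=\tilde M^{-1}\tilde N$ over $\RH$, with $M(\infty)$ and
$\tilde M(\infty)$ invertible. Coprimeness means that
$\left[\begin{smallmatrix}M\\N\end{smallmatrix}\right]$ has a left
inverse in $\RH$ and $[\tilde M\ \ \tilde N]$ has a right inverse in
$\RH$. A right invertible matrix in $\RH$ is a product of factors
\eqref{eq:factor}, one for each of its zeros in $\Cp$, followed by a
\emph{minimum phase} matrix, that is, a matrix in $\RH$ of full row rank
throughout $\Cp$. For a square matrix, the factors may instead be placed
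on the right. By the Smith--McMillan form, a minimum phase matrix has a
rational right inverse with no pole in $\Cp$. This inverse may be
improper and may have imaginary poles.

\section{PROBLEM FORMULATION}\label{se3}
The model is that of \cite{Source}. The plant $G$ is a proper real
rational matrix with $m$ outputs. The bandwidth filter
$F=\diag\{F_i\}\in\RH$ is real, with $F_i\not\equiv0$, and may have NMP
zeros. The encoder is the real invertible matrix $A=\diag\{\lambda_i\}$.
With the 2DOF controller $K=[K_1\ \ K_2]$, the loop is
\[
u=K_1r+K_2A^{-1}\big(n+F(q+Ay)\big),\quad y=G(u+v).
\]
The reference $r$, the communication noise $n$ and the quantization
noise $q$ have mutually uncorrelated, zero-mean white components, of
intensities $\sigma_{ri}^2$, $\sigma_{ni}^2$ and $\sigma_{qi}^2$. The
input $v$ serves only to define internal stability.

Since $A$ and $F$ commute, $u=K_1r+K_2(Fy+d)$ with $d=A^{-1}(n+Fq)$. Let
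$\U=\diag\{\sigma_{ri}\}$. Let $H=\diag\{H_i\}$ be the spectral factor
of $d$: each $H_i\in\RH$ is real, has no zero in $\Cp$, and satisfies
\[
|H_i(\mathrm{j}\omega)|^2=\lambda_i^{-2}
\big(\sigma_{ni}^2+|F_i(\mathrm{j}\omega)|^2\sigma_{qi}^2\big).
\]

Put $Z=[Z_1\ \ Z_2]=(I-K_2FG)^{-1}K$. Solving the loop gives
\begin{align*}
u&=Z_1r+Z_2d+Z_2FGv,\\
y&=GZ_1r+GZ_2d+(G+GZ_2FG)v .
\end{align*}
Thus the set $\K$ of stabilizing controllers consists of the proper real
rational $K$ for which $I-K_2FG$ is invertible at infinity and
\begin{equation}\label{eq:stab}
Z,\quad GZ,\quad Z_2FG,\quad G+GZ_2FG\ \in\RH .
\end{equation}
Conversely, a real $Z$ satisfying \eqref{eq:stab}, with $I+Z_2FG$
invertible at infinity, comes from $K=(I+Z_2FG)^{-1}Z\in\K$. We also
consider the larger set $\Ki$ with improper feedforward. There $K_1$,
$Z_1$ and $GZ_1$ may be improper, while $Z_1$ and $GZ_1$ must still have
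no pole in $\re s\ge0$. For $\Ki$, condition \eqref{eq:stab} is
understood with this relaxation.

With $v=0$, the mean-square tracking error is
\begin{equation}\label{eq:cost}
J=\|(GZ_1-I)\U\|_2^2+\|GZ_2H\|_2^2 ,
\end{equation}
and $J^*$ denotes its infimum over the set of controllers in question.

Let $z_1,\dots,z_{n_z}$ be the zeros of $G$ in $\Cp$, listed with
multiplicity, and let $p_1,\dots,p_{n_p}$ be its poles in $\Cp$. We
assume the following.
\begin{itemize}
\item[A1.] $G$ is right invertible, and the $p_j$ are distinct, each of
multiplicity one.
\item[A2.] $\K$ is nonempty, and no $p_j$ is a zero of $G$ or of $F$.
\item[A3.] $\sigma_{ni}^2+\sigma_{qi}^2>0$ for every $i$.
\end{itemize}
Assumption A1 is explicit in \cite{Source}. Assumptions A2 and A3 are
implicit there: they are needed for its set of controllers and for the
inverses in its derivation to exist.

The directions in the theorem are defined as follows. Take real coprime
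factorizations $G=NM^{-1}$ and $FG=\tilde M_F^{-1}\tilde N_F$. By
A1--A3, the zeros of $\tilde M_FH$ in $\Cp$ are exactly the $p_j$. Hence
\begin{equation}\label{eq:LB}
\begin{aligned}
N&=LN_m, & L&=L_1L_2\cdots L_{n_z},\\
\tilde M_FH&=\tilde M_{net}B, & B&=B_{n_p}\cdots B_2B_1,
\end{aligned}
\end{equation}
where $L_k=\Theta_{z_k,\eta_k}$ and $B_j=\Theta_{p_j,\gamma_j}$ for unit
vectors $\eta_k$, $\gamma_j$, and where $N_m$ and $\tilde M_{net}$ are
minimum phase. Our $B$ is the matrix $\tilde B_{net}$ of \cite{Source}.
Let $N_m^\dag$ be a right inverse of $N_m$ with no pole in $\Cp$.

For $Q,R\in\RH$, the replacement
\begin{equation}\label{eq:shift}
Z\ \longmapsto\ Z-M[Q\ \ R\tilde M_F]
\end{equation}
preserves \eqref{eq:stab}. Indeed, it subtracts from the four matrices
there the stable matrices $M[Q\ \ R\tilde M_F]$, $N[Q\ \ R\tilde M_F]$,
$MR\tilde N_F$ and $NR\tilde N_F$.

The only lemma we need is Parseval's identity in the following form.

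\begin{lemma}\label{le1}
Let $E=E_+-\sum_jC_j/(s-a_j)$, where the sum is finite, $a_j\in\Cp$, the
$C_j$ are constant, and $E_+$ is rational with no pole in $\Cp$. Then
\[
\|E\|_2^2=\sum_{i,j}\frac{\Tr(C_i^HC_j)}{\bar a_i+a_j}+\|E_+\|_2^2 .
\]
\end{lemma}
\begin{IEEEproof}
If $\|E_+\|_2=\infty$, both sides are infinite. Otherwise $E_+$ is
stable and strictly proper. Then $E$ is the Fourier transform of the
function equal to the impulse response of $E_+$ for $t>0$ and to
$\sum_jC_je^{a_jt}$ for $t<0$. Integrate its squared Frobenius norm over
the two half-lines.
\end{IEEEproof}

\section{TRACKING PERFORMANCE LIMITATIONS OF NCSs}\label{se4}

\subsection{SISO NCSs with Multiple Communication Constraints}
We state the scalar case first, since it shows the form of the answer
without directions.

\begin{theorem}\label{thm1}
Let $G$ be scalar and assume A1--A3. Over $\Ki$,
\[
J^*=2\sigma_r^2\sum_{k=1}^{n_z}\re z_k
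+\sum_{i,j=1}^{n_p}\frac{\bar c_ic_j}{\bar p_i+p_j},
\]
where
\[
c_j=2\re(p_j)\frac{H(p_j)}{F(p_j)}
\prod_{k=1}^{n_z}\frac{p_j+\bar z_k}{p_j-z_k}
\prod_{k\ne j}\frac{p_j+\bar p_k}{p_j-p_k}.
\]
The same holds over $\K$ if $G(\infty)\ne0$ or $\sigma_r=0$.
\end{theorem}
\begin{IEEEproof}
Take $\eta_k=\gamma_j=1$ in Theorem~\ref{thm2} below, whose proof does
not use the present theorem.
\end{IEEEproof}

\begin{remark}
The network enters only through $H(p_j)/F(p_j)$. This differs from the
network factor printed in \cite[Theorem~1]{Source}, which adds the
amplitudes of the two noises. Since they are uncorrelated, it is their
spectra that add.
\end{remark}

\subsection{MIMO NCSs with Multiple Communication Constraints}
As in \cite{Source}, define
\begin{align*}
\bm h_j&=\big(B_{j-1}(p_j)\cdots B_1(p_j)\big)^{-1}\gamma_j,\\
\bm g_j&=\big(B_{n_p}(p_j)\cdots B_{j+1}(p_j)\big)^{-H}\gamma_j,\\
\bm f_j&=L^{-1}(p_j)F^{-1}(p_j)H(p_j),
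\end{align*}
with empty products equal to $I$, and put
\begin{equation}\label{eq:J0}
\begin{split}
J_0={}&2\sum_{k=1}^{n_z}\re(z_k)\,\|\U\eta_k\|^2\\
&+\sum_{i,j=1}^{n_p}\frac{4\re(p_i)\re(p_j)}{\bar p_i+p_j}\,
\bm h_i^H\bm f_i^H\bm f_j\bm h_j\;\bm g_j^H\bm g_i .
\end{split}
\end{equation}
The first sum is written in \cite{Source} with angles. Let $\Psi_r$ and
$\upsilon_r$ be the length and direction of the vector
$(\sigma_{ri}^2)_i$, assumed nonzero, and let $\Psi_{\eta_k}$ and
$\check\eta_k$ be those of $(|\eta_{ki}|^2)_i$. Then
\[
\|\U\eta_k\|^2=\sum_{i=1}^m\sigma_{ri}^2|\eta_{ki}|^2
=\Psi_r\Psi_{\eta_k}\cos\angle(\upsilon_r,\check\eta_k).
\]

\begin{theorem}\label{thm2}
Assume A1--A3.
\begin{itemize}
\item[(a)] Over $\K$, we have $J^*=J_0$ if
$\range\U\subseteq\range G(\infty)$, and $J^*=\infty$ otherwise.
\item[(b)] Over $\Ki$, we always have $J^*=J_0$.
\end{itemize}
\end{theorem}

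\begin{IEEEproof}
Steps 1--3 apply to both sets of controllers. In Steps 1 and 2, $Z$ is
any rational matrix, real or not, that satisfies \eqref{eq:stab}. Put
\[
X=[X_1\ \ X_2]=L^{-1}GZ,\qquad S=I+FGZ_2 .
\]

\emph{Step 1: $X$ and $SHB^{-1}$ have no pole in $\Cp$.}
By \eqref{eq:stab}, the right-hand sides of
\begin{align*}
\begin{bmatrix}M\\N\end{bmatrix}M^{-1}Z
&=\begin{bmatrix}Z\\GZ\end{bmatrix},\\
S\tilde M_F^{-1}[\tilde M_F\ \ \tilde N_F]&=[S\ \ \ F(G+GZ_2FG)]
\end{align*}
have no pole in $\Cp$. By coprimeness, neither do $M^{-1}Z$ and
$S\tilde M_F^{-1}$. The claim follows, because $X=N_mM^{-1}Z$ and
$SHB^{-1}=S\tilde M_F^{-1}\tilde M_{net}$.

\emph{Step 2: the cost identity.}
If $W$ is rational with no pole in $\Cp$, then \eqref{eq:factor} and
Lemma~\ref{le1} give
\begin{align*}
\|(L_kW-I)\U\|_2^2
&=\Big\|(W-I)\U-\frac{2\re z_k}{s-z_k}\eta_k\eta_k^H\U\Big\|_2^2\\
&=2\re(z_k)\|\U\eta_k\|^2+\|(W-I)\U\|_2^2 .
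\end{align*}
Apply this for $k=1,\dots,n_z$ to $GZ_1=L_1\cdots L_{n_z}X_1$. The first
term of \eqref{eq:cost} becomes the first sum in \eqref{eq:J0} plus
$\|(X_1-I)\U\|_2^2$.

The second term of \eqref{eq:cost} equals $\|E\|_2^2$, where
$E=X_2HB^{-1}$. By Step~1, $E$ has at most simple poles in $\Cp$, all
among the $p_j$. The loop equation $FGZ_2=S-I$ reads
\begin{equation}\label{eq:key}
FL\,E=SHB^{-1}-HB^{-1},
\end{equation}
and by Step~1 the term $SHB^{-1}$ has no pole at $p_j$. In
$B^{-1}=B_1^{-1}\cdots B_{n_p}^{-1}$ only the factor $B_j^{-1}$ is
singular at $p_j$, so by \eqref{eq:factor} the residue of $B^{-1}$ there
is $2\re(p_j)\bm h_j\bm g_j^H$. Since $FL$ is invertible at $p_j$,
taking residues in \eqref{eq:key} gives
\[
E=E_+-\sum_{j=1}^{n_p}\frac{C_j}{s-p_j},\qquad
C_j=2\re(p_j)\,\bm f_j\bm h_j\bm g_j^H,
\]
where $E_+$ has no pole in $\Cp$. By Lemma~\ref{le1}, $\|E\|_2^2$ is the
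second sum in \eqref{eq:J0} plus $\|E_+\|_2^2$. Therefore
\begin{equation}\label{eq:identity}
\boxed{\,J=J_0+\|(X_1-I)\U\|_2^2+\|E_+\|_2^2\,}
\end{equation}
and in particular $J^*\ge J_0$.

\emph{Step 3: if some controller has finite cost, then $J^*=J_0$.}
Let $Z$ come from such a controller. The rational matrices
\[
Q_0=N_m^\dag(X_1-I),\qquad R_0=N_m^\dag E_+\tilde M_{net}^{-1}
\]
have no pole in $\Cp$. Let $\Omega$ be the finite set of their imaginary
poles. For $\varepsilon>0$ and an integer $\kappa\ge1$, put
\[
\theta_\varepsilon(s)=\Big(1+\varepsilon s
+\sum_{a\in\Omega}\frac{\varepsilon}{s-a}\Big)^{-\kappa}.
\]
The bracket has real part at least $1$ when $\re s\ge0$ and
$s\notin\Omega$. Hence $\theta_\varepsilon\in\RH$, and
$|\theta_\varepsilon|\le1$ on the imaginary axis. Also,
$\theta_\varepsilon$ vanishes to order $\kappa$ on
$\Omega\cup\{\infty\}$. Fix $\kappa$, independently of $\varepsilon$, so
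large that $Q=\theta_\varepsilon Q_0$ and $R=\theta_\varepsilon R_0$ are
stable and strictly proper, and apply \eqref{eq:shift}.

By \eqref{eq:LB}, this subtracts $N_mQ=\theta_\varepsilon(X_1-I)$ from
$X_1$ and $N_mR\tilde M_{net}=\theta_\varepsilon E_+$ from $E$. By
\eqref{eq:identity}, the new cost is
\[
J_0+\|(1-\theta_\varepsilon)(X_1-I)\U\|_2^2
+\|(1-\theta_\varepsilon)E_+\|_2^2 .
\]
As $\varepsilon\to0$, we have $\theta_\varepsilon\to1$ pointwise off
$\Omega$, so this cost tends to $J_0$ by dominated convergence.

If the new $Z$ is not real, average it with $\overline{Z(\bar s)}$. As
$G$, $F$ and $H$ are real, this preserves \eqref{eq:stab}, and by
convexity it does not increase \eqref{eq:cost}. The value $Z_2(\infty)$
has not changed, so $I+Z_2FG$ is still invertible at infinity. The
result therefore comes from a controller in the original set.

\emph{Step 4: existence of a controller with finite cost.}
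For $K\in\K$, finite cost forces $G(\infty)Z_1(\infty)\U=\U$, which
implies the range condition in (a).

Conversely, start from any $K\in\K$. Applying \eqref{eq:shift} with a
constant real $R$, we can make $Z_2(\infty)=0$. The loop is then well
posed and $\|GZ_2H\|_2<\infty$. Now choose $Z_1=MQ$, so that $GZ_1=NQ$.
Under the range condition, a constant real $Q$ satisfies
$N(\infty)Q\U=\U$, because $N(\infty)=G(\infty)M(\infty)$. In case (b),
let $Q$ be the polynomial part of a real rational right inverse $N^\dag$
of $N$; then $I-NQ=N(N^\dag-Q)$ vanishes at infinity. In both cases
$(NQ-I)\U$ is stable and strictly proper, so $J<\infty$.
\end{IEEEproof}

\begin{remark}\label{re:printed}
The statement of \cite[Theorem~2]{Source} prints the factors of
$\bm f_j$ as $I+\frac{2\re z_k}{p_j+z_k}\eta_j\eta_j^H$. The last
expression for the optimum in its proof has $L^{-1}(p_j)$, whose factors
are $I+\frac{2\re z_k}{p_j-z_k}\eta_k\eta_k^H$. We have proved the
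latter version, and Section~\ref{se5} shows that the former is false. We
read the squared entries of $\eta_k$ as squared moduli. We take $H$ to
be the spectral factor, since the proof in \cite{Source} requires $H$ to
be stable and minimum phase.
\end{remark}

\begin{remark}
The derivation in \cite{Source} treats $N_m^\dag$ as an admissible
controller parameter, although it is improper when $G$ is strictly
proper. Part (b) gives the formula in that setting, and part (a) shows
that the improper feedforward cannot then be avoided unless $\U=0$. The
feedback part $K_2$ is proper in both cases. The zeros of $G$ and $F$
need not be simple.
\end{remark}

\begin{remark}
Identity \eqref{eq:identity} also describes the optimal loops. A
controller attains $J_0$ if and only if
\begin{equation}\label{eq:opt}
GZ_1\U=L\U,\qquad GZ_2H=-L\sum_{j=1}^{n_p}\frac{C_j}{s-p_j}\,B .
\end{equation}
\end{remark}

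With one pole and one zero, the effect of the directions is explicit.

\begin{corollary}\label{co1}
Assume A1--A3, and let $G$ have exactly one pole $p$ and one zero $z$ in
$\Cp$, with zero direction $\eta$. Let the unit vector $w$ span the
range of the residue of $G$ at $p$, and put $\varphi=\angle(\eta,w)$.
Then
\[
J_0=2\re(z)\|\U\eta\|^2+2\re(p)\,
\frac{\sin^2\varphi+\big|\frac{p+\bar z}{p-z}\big|^2\cos^2\varphi}
{\|H^{-1}(p)F(p)w\|^2}.
\]
\end{corollary}
\begin{IEEEproof}
Since $\tilde M_FFG$ has no pole at $p$, we have
$\tilde M_F(p)F(p)w=0$. Thus $\bm h_1=\bm g_1=\gamma_1$ is a unit vector
along $H^{-1}(p)F(p)w$, and
$\|\bm f_1\bm h_1\|=\|L^{-1}(p)w\|/\|H^{-1}(p)F(p)w\|$. The matrix
$L^{-1}(p)$ multiplies $\eta$ by $(p+\bar z)/(p-z)$ and fixes its
orthogonal complement. Substitute in \eqref{eq:J0}.
\end{IEEEproof}

\section{NUMERICAL STUDIES}\label{se5}
First take $G=(s-3)/(s-1)$, $F=A=1$, $\sigma_r=\sigma_n=1$ and
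$\sigma_q=0$. Here $\bm f_1=-2$, so $J^*=6+8=14$. Solving \eqref{eq:opt}
gives the controller
\[
K_1=\frac{s+1}{s+9},\qquad K_2=\frac4{s+9}.
\]
Its closed-loop poles are $-1$ and $-3$, and
\[
GZ_1-1=\frac{-6}{s+3},\qquad GZ_2=\frac{s-3}{s+3}\cdot\frac4{s+1}.
\]
The squared norms are $6$ and $8$, as predicted. The misprinted factor
in Remark~\ref{re:printed} would give $\bm f_1=5/2$ and the value
$18.5$, which exceeds the cost of this controller.

Next take the plant used in the simulations of \cite{Source}, together
with a first-order filter:
\[
G=\frac{s-k}{(s+1)(s-p)},\qquad F=\frac{f_c}{s+f_c},
\]
where $k,p,f_c>0$, $k\ne p$, and $A=\lambda>0$. With
$\sigma=(\sigma_n^2+\sigma_q^2)^{1/2}>0$, the spectral factor is
$H=(\sigma_ns+\sigma f_c)/(\lambda(s+f_c))$. The plant is strictly
proper, so every proper controller has infinite cost when $\sigma_r>0$.
Over $\Ki$, Theorem~\ref{thm1} gives
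\[
J^*=2k\sigma_r^2+\frac{2p}{\lambda^2}\Big(\frac{p+k}{p-k}\Big)^2
\Big(\sigma+\frac{p\,\sigma_n}{f_c}\Big)^2 .
\]
This value increases with each noise intensity, decreases with the
encoder gain, does not increase with the bandwidth, and diverges as the
zero approaches the pole.

\section{CONCLUSIONS}\label{se6}
The MIMO tracking limitation of \cite{Source} has been derived from the
loop equation, Parseval's identity and one scalar multiplier. Under
A1--A3, every stabilizing controller pays the amount $J_0$ plus two
nonnegative remainders. Whenever some controller has finite cost, both
remainders can be made arbitrarily small. For proper controllers this is
the case exactly when $\range\U\subseteq\range G(\infty)$, and with
improper feedforward it is always the case. We have not treated delays
or packet losses, and it would be of interest to know whether similar
cost identities hold for them.

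\end{document}
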